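# The Sharp Sample Complexity of Semi-supervised Clustering by Input Pattern Assisted Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi, Zhang, Jin, Qian and Jain (2013) showed that a partition of $n$ points can be recovered from few random pairwise constraints when its membership vectors lie in a known $k$-dimensional feature subspace. Their theorem and its successors leave two questions open. They bound the number of constraints only up to constant or logarithmic factors, and they give perfect recovery only for an exact subspace. We address both. For a subspace of coherence $\mu$ and fixed cluster proportions, we show that the worst-case threshold for perfect recovery is
$$\frac{\mu k\ln k}{2(\pi_1+\pi_2)}\pm O(\mu k),$$
where $\pi_1,\pi_2$ are the two smallest proportions. One convex program attains this bound for every subspace, and no algorithm improves on it. Trace norm minimization, the method analyzed previously, needs asymptotically at least twice as many constraints. We also prove perfect recovery from a number of noisy constraints independent of $n$ when the subspace only approximates the similarity matrix to a fixed entrywise error below $1/2$. The constant $1/2$ is best possible.

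## 1. Introduction

Semi-supervised clustering combines feature vectors with must-link and cannot-link constraints. Features are usually cheap, while each constraint requires a judgment by an annotator. The basic statistical question is therefore how many constraints are needed.

Yi et al. (2013) studied this question by completing the binary similarity matrix inside the span of $k$ singular vectors of the data. Suppose this span contains the membership vectors and has coherence $\mu$. For $r$ clusters of equal size, their main theorem gives perfect recovery by trace norm minimization from $O(\mu rk\log(2k/r)\log n)$ random constraints.

This guarantee has two limitations. First, it does not locate the point at which recovery becomes possible, or tell us whether the trace norm is the right tool. Second, it fails under any misspecification of the subspace, and only an error bound remains.

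We remove both limitations by using the fact that a similarity matrix has more structure than low rank.

- We determine the minimax threshold for perfect recovery, including its leading constant, and attain it with a convex program (Theorems 1 and 2(a)). The bound does not involve $n$.
- We show that trace norm minimization misses this threshold by a factor of at least $1+\pi_2/\pi_1\ge2$ (Theorem 2(b)). No sharper analysis of that method can therefore match our bound.
- We replace the subspace assumption by an entrywise approximation condition, allow erroneous constraints, and still recover every point (Theorem 3).

## 2. Related work

In this section $\kappa=n/n_{\min}$, where $n_{\min}$ is the smallest cluster size.

**Completion with side information.** Xu et al. (2013) extended the approach of Yi et al. to general matrices. Chen (2015, Section 3.2) removed the joint incoherence condition and obtained $O(\mu k\kappa\log(\mu k)\log n)$ constraints for the clustering problem. This is the closest earlier result. Zhang et al. (2018) and Yang & Ma (2026) analyze nonconvex methods. The latter bound specializes to $O(\mu kr^2\log n)$ for equal clusters. Inexact features are treated by Chiang et al. (2015) and Yang & Ma (2026), who give error bounds that depend on the quality of the features.

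**Recovery without side information.** Yan et al. (2026) and Hariri (2026) proved that the trace norm attains the optimal order of samples in ordinary matrix completion. Sharp constants are known for censored block models (Abbe et al., 2014; Hajek et al., 2016; Dhara et al., 2022). These settings correspond to $k=n$, where the obstruction can be studied one vertex at a time. A general subspace has no such decomposition.

**Ideas we borrow.** Our semidefinite constraint is a form of the simplex embedding of Frieze & Jerrum (1997). Yu & Shi (2004) used must-links as linear equations. Averaging rank-one projections, as in Theorem 6, comes from the analysis of the randomized Kaczmarz method (Strohmer & Vershynin, 2009). The trace count in Theorem 5 is a version of a standard coherence argument; see Yan et al. (2026, inequality (2)). Our lower bounds refine the coupon collector construction of Candès & Tao (2010). Algorithm 2 uses sample splitting and projection as in McSherry (2001), followed by a clean-up step in the spirit of Abbe & Sandon (2015).

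## 3. Semi-supervised Clustering at the Recovery Threshold

We fix the model, give the threshold for an exact subspace, and then turn to inexact subspaces.

### 3.1. The Matrix Completion Framework

Let $C_1,\dots,C_r$ partition $[n]$, with $r\ge2$. Write $\mathbf u_a\in\{0,1\}^n$ for the membership vector of $C_a$, and let $S=\sum_a\mathbf u_a\mathbf u_a^\top$ be the similarity matrix. Order the proportions $\pi_a=|C_a|/n$ so that $\pi_1\le\dots\le\pi_r$, and put $\kappa=1/\pi_1\ge r$.

The features supply a matrix $Z\in\mathbb R^{n\times k}$ with orthonormal columns. Let $V$ be its range and $P=ZZ^\top$. Define
$$K=n\max_iP_{ii}=\mu k,$$
where $\mu\ge1$ is the standard coherence of $V$.

We observe $S_{ij}$ for $m$ pairs $(i,j)$ drawn independently and uniformly from $[n]^2$. The set of these pairs is $\Omega$, and $\mathcal R_\Omega$ sets all entries outside $\Omega$ to zero. We say that $i$ is *paired with* $j$ if $(i,j)$ or $(j,i)$ is in $\Omega$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

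The assumption of Yi et al. is

**A1.** $\mathbf u_1,\dots,\mathbf u_r\in V$.

It implies $P\succeq\mathbf u_1\mathbf u_1^\top/n_{\min}$, and hence $K\ge\kappa$. Their program is
$$\min_M\ |M|_{tr}\quad\text{s.t.}\quad\mathcal R_\Omega(ZMZ^\top)=\mathcal R_\Omega(S).\tag{1}$$

### 3.2. Input Pattern Assisted Completion with a Partition Constraint

Program (1) does not know that every point belongs to some cluster. It therefore cannot place a point by ruling out the other $r-1$ clusters. We supply this information and drop the objective:
$$\text{find symmetric }Q=ZMZ^\top\quad\text{s.t.}\quad\mathcal R_\Omega(Q)=\mathcal R_\Omega(S),\quad Q_{ii}=1\ \ \forall i,\quad Q\succeq\tfrac1r\mathbf 1\mathbf 1^\top.\tag{2}$$
Under A1, the matrix $S$ is feasible by the Cauchy–Schwarz inequality. Above the threshold, the solution can also be computed by linear algebra alone.

> **Algorithm 1: Recovery under A1**
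>
> 1. Compute $N=\{f\in V: f(i)=f(j)\text{ for all must-links }(i,j)\}$.
> 2. Put $i,j$ in the same *class* if $f(i)=f(j)$ for all $f\in N$. Let $A_1,\dots,A_r$ be the $r$ largest classes.
> 3. Solve the following linear equations for $f_1,\dots,f_r\in V$:
>    - $\sum_af_a=\mathbf 1$;
>    - $f_a=1$ on $A_a$, and $f_a=0$ on $A_b$ for $b\ne a$;
>    - $f_a(i)=S_{ij}$ whenever $i$ is paired with $j\in A_a$.
> 4. Return $\sum_af_af_a^\top$.

For $\delta\in(0,1)$, we write $\ell=\ln(9\kappa/\delta)$ throughout.

**Theorem 1.** *Assume A1 and*
$$m\ \ge\ \frac{K\ln k}{2(\pi_1+\pi_2)}+7K\kappa\ell.\tag{3}$$
*With probability at least $1-\delta$, the only solution of (2) is $Q=S$, and Algorithm 1 returns $S$.*

The next theorem shows that the first term of (3) is necessary, and that (1) cannot attain it.

**Theorem 2.** *Let $k\le K$ be integers, let $K$ divide $n$, and let every $K\pi_a$ be an integer. Suppose $\ln k\ge4\ell$. There are a $k$-dimensional subspace with $n\max_iP_{ii}=K$ and a family of partitions, all satisfying A1 and having proportions $\pi_1,\dots,\pi_r$, with the following properties.*

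*(a) If $m\le\dfrac{K(\ln k-4\ell)}{2(\pi_1+\pi_2)}$ and the partition is uniform in the family, every algorithm returns $S$ with probability at most $\delta$.*

*(b) If $m\le\dfrac{K(\ln k-4\ell)}{2\pi_1}$, then for every partition in the family, $Z^\top SZ$ minimizes (1) with probability at most $\delta$.*

**Remark.** For fixed $\delta$ and fixed proportions, Theorems 1 and 2(a) locate the minimax threshold within an additive $O(K)$, uniformly in $n$ and $\mu$. For equal clusters the threshold is
$$\big(\tfrac14+o(1)\big)\mu rk\ln k\qquad\text{as }k\to\infty\text{ with }r=k^{o(1)}.$$
For all parameter values, (3) is $O(\mu k\kappa\ln(k\kappa/\delta))$. Even at the confidence level $\delta=n^{-O(1)}$, this removes the factor $\log(\mu k)$ from Chen's bound. Uniqueness in (2) is preserved when constraints are added, so that guarantee also holds for sampling without replacement.

For unequal clusters we compare with Chen because the dependence on $n_{\min}$ printed in Theorem 1 of Yi et al. cannot hold in general. When $n=k$, $r=3$ and $\pi_1=\pi_2=k^{-1/5}$, it gives $O(k^{1.1}\ln^2k)$, whereas Theorem 2(a) requires order $k^{1.2}\ln k$.

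### 3.3. Perfect Recovery from Inexact Input Patterns

Among matrices $ZMZ^\top$, the closest to $S$ in Frobenius norm is $PSP$. Assumption A1 says that $PSP=S$. We now ask only that $PSP$ round to $S$ with a margin $\gamma\in(0,1/2]$.

**A2.** $|[PSP]_{ij}-S_{ij}|\le\frac12-\gamma$ for all $i,j$.

We also let each observed label be flipped independently with probability $\eta<1/2$. Put
$$\sigma^2=\frac{\eta(1-\eta)}{(1-2\eta)^2},\qquad\tau=\frac{\gamma^2n_{\min}}{32}.$$
For the $t$-th pair $(i_t,j_t)$, let $y_t=(\text{observed label}-\eta)/(1-2\eta)$.

> **Algorithm 2: Recovery under A2** (given $\gamma,\eta,n_{\min}$ and $m=2h$ constraints)
>
> 1. From the two halves of the sample, form $Y_1$ and $Y_2$, each as $\frac{n^2}{h}\sum_ty_tP\mathbf e_{i_t}\mathbf e_{j_t}^\top P$.
> 2. Using only the first half, find $\Pi$ with $0\preceq\Pi\preceq P$, $\max_j\Pi_{jj}\le2/\tau$ and $\|Y_1(I-\Pi)\|\le3\tau$.
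> 3. Let $\Gamma_i=\{j:[Y_2\Pi]_{ij}>1/2\}$. Set $\widetilde S_{ij}=1$ if $|\Gamma_i\triangle\Gamma_j|<n_{\min}$, and $\widetilde S_{ij}=0$ otherwise.
> 4. Return $P\widetilde SP$, rounded entrywise to the nearest integer.

Step 2 is a semidefinite feasibility problem, and the other steps are explicit.

**Theorem 3.** *There is an absolute constant $C$ such that, under A2, Algorithm 2 returns $S$ with probability at least $1-\delta$ whenever*
$$m\ \ge\ \frac{C}{\gamma^4}\,K\kappa^2(\pi_r+\sigma^2)\ln\frac{2K}{\gamma\delta}.$$

**Remark.** For equal clusters, correct labels and fixed $\gamma$, the bound is $O(\mu rk\ln(2\mu k/\delta))$. It improves on the bounds of Yi et al. and Chen under a weaker assumption. By Theorem 2(a), its order is optimal when $\kappa,\gamma,\eta,\delta$ are fixed and $\mu\le k^{O(1)}$.

Assumption A2 permits constant relative misspecification. Take two equal clusters, $x=\mathbf u_1-\mathbf u_2$, and a sign vector $w$ orthogonal to $\mathbf u_1$ and $\mathbf u_2$. Then $V=\operatorname{span}(\mathbf 1,x+w/3)$ satisfies A2 with $\gamma=0.18$, although $\|x-Px\|^2=\|x\|^2/10$.

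The constant $1/2$ cannot be increased. For $V=\operatorname{span}(\mathbf 1)$ we have $K=1$, and every partition into two equal clusters has entrywise error exactly $1/2$. With $m\le n/8$, at least $n/4$ points of each cluster appear in no constraint and can be permuted freely. So no bound independent of $n$ holds at $\gamma=0$.

## 4. Analysis

This section proves Theorem 1 and assumes A1. We first state deterministic conditions for recovery, and then show that they hold with high probability. Theorems 2 and 3 are proved in Appendices B and C.

Since every $\mathbf u_a$ belongs to $N$, each class lies inside one cluster. Given sets $A_a\subseteq C_a$, define
$$L_a=\Big\{f\in V:\ f(i)=0\text{ if }i\in\textstyle\bigcup_bA_b\text{ or if }i\text{ is paired with a point of }A_a\Big\}.\tag{4}$$
This subspace is the ambiguity that remains in $\mathbf u_a$. Near the threshold it need not be zero. We only need the subspaces $L_a$ to be linearly independent, and this is why two cluster sizes enter the threshold.

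**Theorem 4.** *Suppose that*

1. *the $r$ largest classes can be labeled so that $A_a\subseteq C_a$ for every $a$;*
2. *for all $a\ne b$, some point of $A_a$ is paired with a point of $A_b$;*
3. *if $h_a\in L_a$ and $\sum_ah_a=0$, then every $h_a=0$.*

*Then $S$ is the only solution of (2), and Algorithm 1 returns $S$.*

The proof is in Appendix A. To verify the conditions, we reveal the pairs one at a time and extend them to an infinite independent sequence. Let $\mathcal F_t$ be generated by the first $t$ pairs. Let $N_t$ be the space $N$ at time $t$, and put $d_t=\dim N_t-r$.

The *core* $A_a(t)$ is the class containing more than half of $C_a$ at time $t$. It is empty if there is no such class. Classes only merge, so cores only grow. Put
$$\alpha_a(t)=|A_a(t)|/n,\qquad g_t=\sum_a\big(\pi_a-\alpha_a(t)\big).$$
The next theorem shows that the cores fill the clusters quickly.

**Theorem 5.** *For $t_0=\lceil2K\kappa\ell\rceil$,*
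$$\mathbb E\,d_{t_0}\le\frac{k\delta}{9\kappa}\qquad\text{and}\qquad\mathbb E\sum_{t\ge t_0}g_t\le\frac{2k\delta}9.$$

*Proof.* Let $p_t$ be the fraction of pairs in $[n]^2$ that lie in the same cluster but in different classes at time $t$. Drawing such a pair lowers $d_t$ by one, and any other pair leaves it unchanged. Thus
$$\mathbb E[d_{t+1}\mid\mathcal F_t]=d_t-p_t.\tag{5}$$

Let $H$ project onto the orthogonal complement of $\operatorname{span}(\mathbf u_1,\dots,\mathbf u_r)$ in $N_t$. Since $H\mathbf u_a=0$ and $\operatorname{tr}H=d_t$,
$$\sum_a\sum_{i,j\in C_a}\|H\mathbf e_i-H\mathbf e_j\|^2=2\sum_a|C_a|\sum_{i\in C_a}H_{ii}\ge2n_{\min}d_t.$$
Exactly $n^2p_t$ terms on the left are nonzero. Each is at most $4K/n$, because $H\preceq P$. Hence $p_t\ge d_t/(2K\kappa)$, and (5) gives $\mathbb E\,d_{t_0}\le ke^{-\ell}$. This is the first claim.

Let $\beta_a$ be the size of the largest class in $C_a$, divided by $n$. The contribution of $C_a$ to $p_t$ is at least $\pi_a(\pi_a-\beta_a)$. Either $\beta_a=\alpha_a(t)$, or $\beta_a\le\pi_a/2$ and $\alpha_a(t)=0$. In both cases the contribution is at least $\pi_a(\pi_a-\alpha_a(t))/2$. So $g_t\le2\kappa p_t$. Summing (5) gives $\mathbb E\sum_{t\ge t_0}p_t\le\mathbb E\,d_{t_0}$, which proves the second claim. ∎

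Let $L_a(t)$ be the space (4) formed from the first $t$ pairs and the cores at time $t$. These spaces decrease with $t$. Let $P_a(t)$ be the orthogonal projection onto $L_a(t)$. For $a\ne b$, define the overlap
$$\Phi_{ab}(t)=\operatorname{tr}\big(P_a(t)P_b(t)\big)\in[0,k].$$
The following estimate produces the sharp constant.

**Theorem 6.** *For $a\ne b$ and every $t$,*
$$\mathbb E[\Phi_{ab}(t+1)\mid\mathcal F_t]\le\Big(1-\frac{2(\alpha_a(t)+\alpha_b(t))}K+\frac6{K^2}\Big)\Phi_{ab}(t).$$

*Proof.* Condition on $\mathcal F_t$ and omit the argument $t$. Let $\chi_a$ be the indicator of $A_a$, and set
$$D_a^i=\frac nKP_a\mathbf e_i\mathbf e_i^\top P_a.$$
Since $P_a\preceq P$, we have
$$0\preceq D_a^i\preceq P_a,\qquad\frac1n\sum_iD_a^i=\frac{P_a}K.\tag{6}$$
Let $(i,j)$ be the next pair, and define
$$F_a=\chi_a(j)D_a^i+\chi_a(i)D_a^j,\qquad G_a=\chi_a(i)\chi_a(j)\big(D_a^iD_a^j+D_a^jD_a^i\big).$$
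By (4), $F_a$ annihilates $L_a(t+1)$. The symmetric matrix $P_a-F_a$ therefore acts as the identity on $L_a(t+1)$. Using $(D_a^i)^2\preceq D_a^i$, we obtain
$$P_a(t+1)\preceq(P_a-F_a)^2\preceq P_a-F_a+G_a.$$
The same holds for $b$. The trace of a product of positive semidefinite matrices is monotone in each factor. Also, $G_a\ne0$ forces $i,j\in A_a$ and hence $F_b=G_b=0$, and likewise with $a,b$ exchanged. Therefore
$$\Phi_{ab}(t+1)\le\Phi_{ab}-\operatorname{tr}(F_aP_b)-\operatorname{tr}(P_aF_b)+\operatorname{tr}(G_aP_b)+\operatorname{tr}(P_aG_b)+\operatorname{tr}(F_aF_b).\tag{7}$$
The indices $i,j$ are independent and uniform, so (6) gives
$$\mathbb EF_a=\frac{2\alpha_a}KP_a,\qquad\mathbb EG_a=2\Big(\frac1n\sum_{i\in A_a}D_a^i\Big)^2\preceq\frac2{K^2}P_a.$$
The last step holds because the matrix being squared is supported on $L_a$ and has norm at most $1/K$. Finally, $\chi_a\chi_b=0$ gives
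$$\operatorname{tr}(F_aF_b)\le\operatorname{tr}(D_a^iD_b^j)+\operatorname{tr}(D_a^jD_b^i),$$
and the right side has mean $2\Phi_{ab}/K^2$. Taking expectations in (7) completes the proof. ∎

**Proof of Theorem 1.** Let $\mathcal G$ be the event $\sum_{t\ge t_0}g_t\le K$. Theorem 5 and Markov's inequality give $\Pr(\mathcal G^c)\le\delta/3$. Put $t_1=t_0+\lceil2K\kappa\rceil$ and $s=\pi_1+\pi_2\ge2/\kappa$. Since $K\kappa\ge4$ and $\ell>5/2$, we have $t_1\le3K\kappa\ell$. Thus
$$m-t_0\ge m-t_1\ge\frac{K\ln k}{2s}+4K\kappa\ell.\tag{8}$$

*Condition 1.* The sequence $g_t$ is nonincreasing. On $\mathcal G$, therefore,
$$g_m\le g_{t_1}\le\frac K{t_1-t_0+1}<\frac{\pi_1}2.$$
From time $t_1$ on, all cores are nonempty and every other class has fewer than $n_{\min}/2$ points. The cores are then the $r$ largest classes.

*Condition 2.* Condition on $\mathcal F_{t_1}$ and suppose all cores are nonempty. Each later pair joins two given cores with probability at least $1/(2\kappa^2)\ge1/(2K\kappa)$. By (8), the probability that $\mathcal G$ holds and Condition 2 fails is at most $r^2e^{-2\ell}\le\delta/3$.

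*Condition 3.* Suppose first that $K<3\kappa$. Then $k<3\kappa$, and Theorem 5 gives $\Pr(d_{t_0}>0)\le\delta/3$. If $d_{t_0}=0$, the cores equal the clusters and every $L_a$ is zero.

Now suppose $K\ge3\kappa$. If Condition 3 fails, concatenating orthonormal bases of the spaces $L_a(m)$ gives a singular Gram matrix $I+E$. Hence
$$\sum_{a\ne b}\Phi_{ab}(m)=\|E\|_F^2\ge1.\tag{9}$$
By Theorem 6 and $1+z\le e^z$, the process
$$\Phi_{ab}(t)\exp\Big(\sum_{u=t_0}^{t-1}\Big[\frac{2(\alpha_a(u)+\alpha_b(u))}K-\frac6{K^2}\Big]\Big),\qquad t\ge t_0,$$
is a nonnegative supermartingale with initial value at most $k$.

Put $x=3/(sK)\le3\kappa/(2K)\le1/2$. Since $(\ln z)/z$ decreases for $z\ge e$, we have $x\ln k\le\frac{3\kappa}2\cdot\frac{\ln K}K\le\frac12\ln(3\kappa)\le\ell$. On $\mathcal G$, the exponent at time $m$ is at least
$$(m-t_0)\frac{2s}K(1-x)-2\ \ge\ (\ln k+16\ell)(1-x)-2\ \ge\ \ln k+7\ell-2,$$
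where we used (8). It follows that $\mathbb E[\Phi_{ab}(m)1_{\mathcal G}]\le e^{2-7\ell}$. By (9), the probability that $\mathcal G$ holds and Condition 3 fails is at most $r^2e^{2-7\ell}\le\delta/3$.

All three conditions thus hold with probability at least $1-\delta$, and Theorem 4 applies. ∎

## 5. Conclusions

In the model of Yi et al., the minimax threshold for perfect recovery is $\mu k\ln k/(2(\pi_1+\pi_2))$ to first order. A convex program attains it, and trace norm minimization does not. Perfect recovery with a sample size independent of $n$ also survives label noise and constant misspecification of the subspace.

Two questions remain. Our upper and lower bounds agree to first order when $(\pi_2/\pi_1)\ln\kappa=o(\ln k)$, which leaves open the constant for polynomially many clusters. We also have not determined the sharp constant, or the best dependence on $\gamma$, in Theorem 3.

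## A. Proof of Theorem 4

The vectors $\mathbf u_a$ solve the equations of Algorithm 1. For any solution, $h_a=f_a-\mathbf u_a$ lies in $L_a$, and $\sum_ah_a=0$. Condition 3 gives $f_a=\mathbf u_a$, so the algorithm returns $S$.

Now let $Q$ solve (2). Factor $Q-\mathbf 1\mathbf 1^\top/r$ as a Gram matrix, and append the coordinate $r^{-1/2}$ to each vector. This gives unit vectors $v_1,\dots,v_n$ and $w$ with
$$Q_{ij}=\langle v_i,v_j\rangle,\qquad\langle v_i,w\rangle=r^{-1/2}.$$
A must-link $(i,j)$ forces $v_i=v_j$. Every column of $Q$ lies in $V$, and therefore in $N$. If $i,j$ are in the same class, it follows that $Q_{ij}=Q_{jj}=1$, so $v_i=v_j$.

Let $x_a$ be the common vector of the points of $A_a$. By Condition 2, the vectors $x_1,\dots,x_r$ are orthonormal. Since $\sum_a\langle x_a,w\rangle^2=1=\|w\|^2$, we have $w=r^{-1/2}\sum_ax_a$.

Define $f_a(i)=\langle v_i,x_a\rangle$. Each $f_a$ is a column of $Q$, so it lies in $V$. The formula for $w$ gives $\sum_af_a=\mathbf 1$. The remaining equations of Algorithm 1 hold by orthonormality and because $Q$ agrees with the observations. Hence $f_a=\mathbf u_a$. For $i\in C_a$ this says $\langle v_i,x_a\rangle=1$, so $v_i=x_a$. Thus $Q=S$. ∎

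## B. Proof of Theorem 2

**Construction.** Divide $[n]$ into $K$ *cells* of size $n/K$, and assign $K\pi_a$ cells to $C_a$. The hypothesis gives $k\ge(9\kappa/\delta)^4$. Let $q=\lfloor k/(2\kappa)\rfloor\ge k/(4\kappa)$. Every cluster has at least $2q$ cells. Declare $q$ cells of $C_1$ and $q$ cells of $C_2$ to be *free*.

Divide the other cells into $k-2q$ nonempty groups, each inside one cluster. This is possible because $r\le k-2q\le K-2q$. Let $V$ be spanned by the indicators of the groups and of the free cells. Then $\dim V=k$ and $\max_iP_{ii}=K/n$.

The family consists of all ways to assign $q$ of the $2q$ free cells to $C_1$ and the rest to $C_2$. Its members satisfy A1 and have the required proportions. They have distinct similarity matrices, since both clusters contain cells that are not free.

**Silent cells.** Let $U$ be a union of cells with $s=|U|/n\ge\pi_1$. Call a cell $B\subseteq U$ *silent* if no point of $B$ is paired with a point of $U$. Let $\xi$ count the silent cells among $q$ specified cells of $U$. We claim that
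$$m\le\frac{K(\ln k-4\ell)}{2s}\quad\Longrightarrow\quad\Pr(\xi<50/\delta)\le\delta/4.\tag{10}$$

A given cell is silent with probability $(1-p)^m$, where $p=2s/K-1/K^2\le2/k\le1/2$. We have $mp\le\ln k-4\ell$ and $mp^2\le1$. Using $\ln(1-p)\ge-p-p^2$, we get
$$\mathbb E\xi\ge\frac{e^{4\ell-1}}{4\kappa}\ge\frac{100}\delta.$$
Two given cells are both silent with probability
$$(1-2p+2/K^2)^m\le(1-p)^{2m}e^{8m/K^2}.$$
Moreover, $8m/K^2\le4\kappa(\ln k)/k\le4\kappa/\sqrt k\le\delta/40$. Hence
$$\frac{\operatorname{Var}\xi}{(\mathbb E\xi)^2}\le\frac\delta{100}+e^{\delta/40}-1\le0.06\,\delta.$$
Chebyshev's inequality proves (10).

**Part (a).** Take $U=C_1\cup C_2$, which is the same set throughout the family. Let $\xi_1,\xi_2$ count the silent free cells in $C_1,C_2$. By (10), both are at least $50/\delta$ with probability at least $1-\delta/2$.

Condition on the sampled pairs and on the assignment of the free cells that are not silent. This determines $\xi_1$ and $\xi_2$. It also determines all observations, because a sampled pair touching a silent cell has its other end outside $U$ and is a cannot-link. The partition remains uniform over $\binom{\xi_1+\xi_2}{\xi_1}$ possibilities. Any algorithm therefore succeeds with probability at most $\delta/2+\delta/50\le\delta$.

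**Part (b).** Fix a partition and take $U=C_1$. By (10), with probability at least $1-\delta$, some free cell $B\subseteq C_1$ touches no must-link. Replace $\mathbf u_1$ by $\mathbf u_1-\mathbf 1_B\in V$ in the definition of $S$, and call the result $S'$. This sets the rows and columns indexed by $B$ to zero, so $S'$ agrees with all observations. Thus $Z^\top S'Z$ is feasible for (1). Its trace norm is $n-|B|$, while that of $Z^\top SZ$ is $n$. ∎

## C. Proof of Theorem 3

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $W_t$ be independent, centered $d_1\times d_2$ matrices with $\|W_t\|\le R$. If $\|\sum_t\mathbb EW_tW_t^\top\|$ and $\|\sum_t\mathbb EW_t^\top W_t\|$ are at most $v$, then
$$\Pr\Big(\Big\|\sum_tW_t\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).$$
All matrices and vectors to which we apply it are supported on $V$, so $d_1+d_2\le2k$.

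Write $T=PSP\succeq0$ and $\nu=\kappa^2(\pi_r+\sigma^2)$. Assumption A2 gives $T_{ii}\le3/2$. Given the pair $(i,j)$, the variable $y_t$ has mean $S_{ij}$ and second moment $S_{ij}+\sigma^2$, and $|y_t|\le1+\sigma$. In particular, $\mathbb EY_1=\mathbb EY_2=T$.

**Step 1: the first half of the sample.** We have $\|P\mathbf e_i\|^2\le K/n$ and $\sum_j(S_{ij}+\sigma^2)\le n(\pi_r+\sigma^2)$. The centered summands of $Y_1$ thus have norm at most $R=2nK(1+\sigma)/h$. Both variance matrices are bounded above by
$$\frac{n^2}h\sum_{i,j}(S_{ij}+\sigma^2)P_{jj}\,P\mathbf e_i\mathbf e_i^\top P\preceq vP,\qquad v=\frac{n^2K(\pi_r+\sigma^2)}h.$$
Since $\kappa(1+\sigma)\le2\nu$, both $v/\tau^2$ and $R/\tau$ are $O(K\nu/(\gamma^4m))$. For an absolute constant $c>0$, therefore,
$$\Pr(\|Y_1-T\|\ge\tau)\le\varepsilon:=2k\exp\Big(-\frac{\tau^2}{2v+2R\tau/3}\Big)\le2k\exp\Big(-\frac{c\gamma^4m}{K\nu}\Big).\tag{11}$$
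From now on, condition on a first half with $\|Y_1-T\|<\tau$.

**Step 2: feasibility and bias.** Let $\Pi_*$ project onto the eigenvectors of $T$ with eigenvalue above $\tau$. Then $\Pi_*\preceq P$, $\Pi_*\preceq T/\tau$ and $\|Y_1(I-\Pi_*)\|\le2\tau$. So the program in Algorithm 2 is feasible.

Any feasible $\Pi$ satisfies $\|T(I-\Pi)\|\le4\tau$ and $\|\Pi\mathbf e_j\|^2\le\Pi_{jj}\le2/\tau$. Factoring through $T^{1/2}$ gives, for every $i$,
$$\|\mathbf e_i^\top T(I-\Pi)\|^2\le T_{ii}\,\|(I-\Pi)T(I-\Pi)\|\le6\tau.\tag{12}$$

**Step 3: most rows are accurate.** The matrix $\Pi$ is now fixed. The vector $\mathbf e_i^\top(Y_2-T)\Pi$ is the sum of the centered versions of the independent vectors $\frac{n^2}hy_tP_{i,i_t}\mathbf e_{j_t}^\top\Pi$. The centered summands have norm at most $R\sqrt{2/\tau}$. Their expected squared norms sum to at most
$$\frac{n^2}h\sum_{j,j'}(S_{jj'}+\sigma^2)P_{ij}^2\cdot\frac2\tau\le\frac{2v}\tau,$$
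where we used $\sum_jP_{ij}^2=P_{ii}\le K/n$.

Call $i$ *bad* if $\|\mathbf e_i^\top(Y_2-T)\Pi\|\ge\sqrt{2\tau}$, and *good* otherwise. Bernstein's inequality has the same exponent here as in (11), so each $i$ is bad with probability at most $\varepsilon$.

For a good $i\in C_a$, inequality (12) gives
$$\|\mathbf e_i^\top(Y_2\Pi-T)\|^2\le(\sqrt6+\sqrt2)^2\tau<16\tau.$$
By A2, each $j\in\Gamma_i\triangle C_a$ contributes at least $\gamma^2$ to the left side. Hence $|\Gamma_i\triangle C_a|<n_{\min}/2$. Distinct clusters have symmetric difference at least $2n_{\min}$. The triangle inequality now shows that $\widetilde S_{ij}=S_{ij}$ whenever $i$ and $j$ are both good.

**Step 4: projection corrects the remaining rows.** Let $\beta$ be the fraction of bad indices. Then $\|\widetilde S-S\|_F^2\le2\beta n^2$. For all $i,j$ simultaneously,
$$|[P\widetilde SP-T]_{ij}|\le\|P\mathbf e_i\|\,\|\widetilde S-S\|_F\,\|P\mathbf e_j\|\le K\sqrt{2\beta}.$$
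If $\beta<\gamma^2/(2K^2)$, then A2 gives $|[P\widetilde SP]_{ij}-S_{ij}|<1/2$ for every entry, and the algorithm returns $S$.

Since $\mathbb E\beta\le\varepsilon$, Markov's inequality and (11) bound the total failure probability by
$$\varepsilon\Big(1+\frac{2K^2}{\gamma^2}\Big)\le\frac{6K^3}{\gamma^2}\exp\Big(-\frac{c\gamma^4m}{K\nu}\Big).$$
This is at most $\delta$ when $C=3/c$. ∎

## References

Abbe, E., Bandeira, A. S., Bracher, A., and Singer, A. Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. arXiv:1404.4749, 2014.

Abbe, E. and Sandon, C. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In *FOCS*, 2015.

Candès, E. J. and Tao, T. The power of convex relaxation: Near-optimal matrix completion. *IEEE Transactions on Information Theory*, 56(5), 2010.

Chen, Y. Incoherence-optimal matrix completion. *IEEE Transactions on Information Theory*, 61(5), 2015. arXiv:1310.0154.

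Chiang, K.-Y., Hsieh, C.-J., and Dhillon, I. S. Matrix completion with noisy side information. In *NIPS*, 2015.

Dhara, S., Gaudio, J., Mossel, E., and Sandon, C. The power of two matrices in spectral algorithms for community recovery. arXiv:2210.05893, 2022.

Frieze, A. and Jerrum, M. Improved approximation algorithms for MAX k-CUT and MAX BISECTION. *Algorithmica*, 18, 1997.

Hajek, B., Wu, Y., and Xu, J. Achieving exact cluster recovery threshold via semidefinite programming: Extensions. *IEEE Transactions on Information Theory*, 62(10), 2016.

Hariri, E. Optimal matrix completion. arXiv:2611.40571, 2026.

McSherry, F. Spectral partitioning of random graphs. In *FOCS*, 2001.

Strohmer, T. and Vershynin, R. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15, 2009.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

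Xu, M., Jin, R., and Zhou, Z.-H. Speedup matrix completion with side information: Application to multi-label learning. In *NIPS*, 2013.

Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., and Zhou, B. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

Yang, Y. and Ma, C. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189, 2026.

Yi, J., Zhang, L., Jin, R., Qian, Q., and Jain, A. K. Semi-supervised clustering by input pattern assisted pairwise similarity matrix completion. In *ICML*, 2013.

Yu, S. X. and Shi, J. Segmentation given partial grouping constraints. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 26(2), 2004.

Zhang, X., Du, S. S., and Gu, Q. Fast and sample efficient inductive matrix completion via multi-phase Procrustes flow. In *ICML*, 2018.
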